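\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\Q{\mathbf{Q}}
\def\K{\mathbf{K}}
\def\U{\mathbf{U}}
\def\X{\mathbf{X}}
\def\s{\mathbf{S}}
\def\B{\mathbf{B}}
\def\G{\mathbf{G}}
\def\Z{\mathbf{Z}}
\def\E{\mathcal{E}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Optimal trajectories from LMI-relaxations]{Recovering optimal
trajectories from LMI-relaxations of optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider fixed-time optimal control problems with polynomial data and
compact constraint sets satisfying Putinar's condition. We turn every
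feasible point of the LMI-relaxation of order $r$ of Lasserre, Henrion,
Prieur and Tr\'elat into an explicit random relaxed control. For small
$\delta\gtrsim(\log r)/r$, and outside an event of probability
$e^{-c\delta r}$, this control satisfies all constraints up to $O(\delta)$,
and its mean cost is the objective value of the point up to $O(\delta)$. No
uniqueness, convexity or controllability is assumed, and the accuracy
$(\log r)/r$ is optimal up to the logarithm.

We then address the question, raised by these authors, of whether the dual
relaxation locates the optimal trajectories. Exact dual optima may fail to
do so at every order. Centered dual solutions with vanishing duality gap,
such as points of the central path, succeed once the accumulated cost is
added as a constrained state and the constraints are given a suitable
vanishing slack, provided the centering parameter is not exponentially
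small. If the optimal trajectory is unique, or if the slack is at least the
error of the relaxation, the sublevel sets of their residuals, projected on
time and state, converge in Hausdorff distance to the union of all optimal
relaxed trajectories.
\end{abstract}

\maketitle

\section{INTRODUCTION}

To solve an optimal control problem (OCP) is to find a trajectory and a
control. Shooting and direct methods provide them, but with no guarantee of
global optimality. The linear programming approach with occupation measures
(see Vinter \cite{vinter}) is global, and handles state constraints at no
extra cost. For polynomial data, Lasserre, Henrion, Prieur and Tr\'elat
\cite{lhpt} derived from it a hierarchy $(\Q_r)$ of semidefinite programs,
or LMI-relaxations, whose values increase to the value of the linear
program.

On the other hand, their theorem concerns only this value. A solution of
$\Q_r$ is a finite list of numbers, which need not be the moments of any
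measure. In \cite[\S3.4]{lhpt} the authors ask whether optimal states and
controls can be read from the dual $\Q_r^*$. They suggest the zero set of
the residual $h+A\Lambda_r$ of the Hamilton-Jacobi-Bellman inequality, and
they leave the question open.

Several recovery methods have been proposed since. Feedback laws are derived
from approximate value functions in Henrion et al.\ \cite{hls}, Jones and
Peet \cite{jp}, and Oustry and Tacchi \cite{ot}; the guarantees of
\cite{jp,ot} require a uniform approximation of a gradient. Korda et al.\
\cite{khj16} obtain convergent controllers from a different hierarchy, under
a regularity assumption on nearly optimal feedbacks. Marx et al.\
\cite{marx} recover a function from the moments of a measure carried by its
graph, which applies when the optimal solution is unique, and Augier et al.\
\cite{ahkm} treat non-uniqueness caused by symmetry. For the residual, one
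inclusion is known and easy: optimal trajectories spend most of their time
where it is small (see Tobasco et al.\ \cite{tgd}). Convergence rates have
been obtained for the value of discounted problems, by Korda et al.\
\cite{khj17} and Schlosser et al.\ \cite{stl}. To our knowledge, no result
relates a relaxation of given order to trajectories under the sole
assumptions of \cite{lhpt}.

\medskip

{\bf Contribution.} We establish such a relation. The final time is fixed,
the constraint sets are compact and satisfy Putinar's condition, and
controls are understood in the relaxed sense.

$\bullet$ We prove a {\it superposition principle at finite order} (Theorem
\ref{main}). At any small resolution $\delta\gtrsim(\log r)/r$, a feasible
point of $\Q_r$ is a mixture of trajectories that satisfy the constraints up
to $O(\delta)$, apart from a mass $e^{-c\delta r}$. The mixture is sampled
by integrating one explicit differential equation. For nearly optimal points
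of $\Q_r$, the samples approach the set of optimal trajectories, however
large this set is.

$\bullet$ Consequently $\inf\Q_r$ lies, up to $O((\log r)/r)$, between the
value of the OCP and that of the OCP with constraints loosened by
$O((\log r)/r)$. Infeasibility with margin $\delta$ is certified at order
$O(\delta^{-1}\log\delta^{-1})$. The exponents depend neither on the
dimension nor on the singularities of the constraint sets. The bound on the
value extends to $C^1$ data.

$\bullet$ We answer the question of \cite{lhpt} as regards the optimal
states. As posed, the answer is no: {\it every} optimal dual solution, at
{\it every} order, may vanish on a spurious arc (\S\ref{ex1}). It becomes
yes if one adds a state variable for the cost, a bound on this variable and
a small slack, and if one stops on the central path {\it before} reaching
exponential accuracy (Theorem \ref{dual}). The residual then tends to
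infinity away from the optimal trajectories, and its sublevel sets follow at
least one of them. They follow all of them if the slack is at least the
error of the relaxation.

The dual result concerns the modified relaxation, and it locates states; the
controls are supplied by the primal result. Our constants depend on the
dimension, and we do not estimate them.

Several ingredients come from earlier work. Smoothing a continuity equation
and following its flow is the classical proof of the superposition principle
for measures; see Ambrosio et al.\ \cite[Ch.~8]{ags}. In static
optimization, Gaussian kernels and analytic squares are approximated by
sums of squares of polynomials in Gribling et al.\ \cite{gkv} and Zhao and
Gan \cite{zg}, and joint moments are bounded by marginal ones in Lasserre
and Netzer \cite{ln}. Inverse moment matrices appear in the barrier calculus
of Nesterov \cite{nesterov}, and are used to detect supports by Lasserre and
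Pauwels \cite{lp}. Theorem \ref{dual} is an analogue of the strict
complementarity reached by interior-point methods in linear programming
\cite{gy}, and of the strict subsolutions of Fathi and Siconolfi \cite{fs}.

\section{The optimal control problem and its LMI-relaxations}

\subsection{Definition of the optimal control problem}
Let $f\in\RR[t,x,u]^n$, $h\in\RR[t,x,u]$ and $H\in\RR[x]$, where
$x\in\RR^n$ and $u\in\RR^m$. The state, terminal and control constraints are
the nonempty compact sets
\[\X=\{x: v_j(x)\ge0\ \forall j\},\quad
\K=\{x: \theta_j(x)\ge0\ \forall j\},\quad
\U=\{u: w_j(u)\ge0\ \forall j\},\]
each defined by finitely many polynomials. After a scaling, the final time
is $1$, these sets lie in the open cubes $(-1,1)^n$ and $(-1,1)^m$, and the
initial state $x_0$ lies in $[-1,1]^n$.

The quadratic module of $\X$ consists of the polynomials $q+\sum q_jv_j$,
where $q,q_j\in\RR[x]$ are sums of squares (s.o.s.), and similarly for $\K$
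and $\U$. As in \cite{lhpt} we assume Putinar's condition: each of the three
modules contains a polynomial $p$ with $\{p\ge0\}$ compact. Each module then
contains all polynomials positive on the corresponding set \cite{putinar}.
In particular,
\begin{equation}\label{arch}
1-x_i^2\ \mbox{is in the modules of $\X$ and $\K$,}\quad
1-u_i^2\ \mbox{is in the module of $\U$.}
\end{equation}
Let $r_0\ge2$ bound the degrees of the $v_j,\theta_j,w_j$ and of the terms
in these representations.

For $\delta\in[0,1]$ put
\[\X_\delta:=\{x\in[-1-\delta,1+\delta]^n:\ v_j(x)\ge-\delta\ \forall j\},\]
and define $\K_\delta$ and $\U_\delta$ in the same way. A {\it process} is a
measurable family $(\pi_t)_{t\in[0,1]}$ of probability measures on
$[-2,2]^m$ (a relaxed control), together with a {\it trajectory}
$x(\cdot)$ solving
\begin{equation}\label{system}
\dot x(t)=\int f(t,x(t),u)\,\pi_t(du),\qquad x(0)=x_0 .
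\end{equation}
Its cost is $\int_0^1\!\int h(t,x(t),u)\,\pi_t(du)\,dt+H(x(1))$. It is
{\it $\delta$-admissible} if $\pi_t(\U_\delta)=1$ for almost all $t$,
$x(t)\in\X_\delta$ for all $t$, and $x(1)\in\K_\delta$. We say {\it
admissible} when $\delta=0$. Let $J_\delta$ be the least cost of a
$\delta$-admissible process ($+\infty$ if there is none). An admissible
process of cost $J_0$, and its trajectory, are called {\it optimal}. Under
the convexity assumptions of \cite[Theorem 2.3(iii)]{lhpt}, $J_0$ is also
the optimal value over ordinary controls.

We use the classical compactness of relaxed controls \cite{warga}. If
$\delta_i\to\delta$, a sequence of $\delta_i$-admissible processes has a
subsequence whose trajectories converge uniformly, and whose costs converge,
to those of a $\delta$-admissible process. Hence $J_\delta$ is attained when
finite, and $J_\delta\uparrow J_0$ as $\delta\downarrow0$.

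When $J_0<\infty$, let $\G_\delta\subset[0,1]\times\RR^n$ be the union of
the graphs of the trajectories of all $\delta$-admissible processes of cost
at most $J_0+\delta$. Thus $\G:=\G_0$ is the {\it union of the optimal
trajectories}. By compactness, $\G_\delta\to\G$ in Hausdorff distance as
$\delta\downarrow0$.

\subsection{Notations and the LMI-relaxations}
Write $\omega=(t,x,u)\in\RR^D$ with $D=1+n+m$, and
\[\B:=[-1,1]^D,\qquad
\|p\|:=\max_{[-4,4]^D}\,(|p|+|\nabla p|),\qquad
A\varphi:=\frac{\partial\varphi}{\partial t}
+\langle f,\nabla_x\varphi\rangle .\]
Sequences $z$ and $y$, indexed by the monomials of degree at most $2r$ in
$\omega$ and in $x$, define linear forms $L_z$ and $L_y$ on polynomials. The
moment matrix $M_r(z)$ is the matrix of the quadratic form
$p\mapsto L_z(p^2)$ on polynomials of degree at most $r$. The LMI-relaxation
of order $r$ is
\begin{equation}\label{qr}
\Q_r:\left\{\begin{array}{l}
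\displaystyle\inf_{y,z}\quad L_z(h)+L_y(H)\\[2mm]
L_z(p(\omega)^2)\ge0,\quad L_y(p(x)^2)\ge0,\quad
L_y(\theta_j\,p(x)^2)\ge0,\\[1mm]
L_z(t(1-t)\,p(t)^2)\ge0,\quad L_z(v_j\,p(x)^2)\ge0,\quad
L_z(w_j\,p(u)^2)\ge0,\\[1mm]
L_y(\varphi(1,\cdot))-L_z(A\varphi)=\varphi(0,x_0).
\end{array}\right.
\end{equation}
Here $p$ runs over the polynomials in the indicated variables for which the
argument has degree at most $2r$, and $\varphi\in\RR[t,x]$ satisfies
$\deg\varphi+\deg f\le2r$. Taking $\varphi=1$ and $\varphi=t$ gives
$L_y(1)=L_z(1)=1$. The moments of an admissible process are feasible, so
$\inf\Q_r\le J_0$.

The dual $\Q_r^*$ maximizes $\Lambda(0,x_0)$ over $\Lambda\in\RR[t,x]$,
subject to
\begin{equation}\label{qrdual}
\begin{array}{rcl}
h+A\Lambda&=&q(\omega)+q^t(t)\,t(1-t)+\sum q^x_j(x)\,v_j
+\sum q^u_j(u)\,w_j,\\[1mm]
H-\Lambda(1,\cdot)&=&l(x)+\sum l_j(x)\,\theta_j ,
\end{array}
\end{equation}
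with s.o.s.\ multipliers and the corresponding degree bounds. We call
$h+A\Lambda$ the {\it residual}. We write $q=\mathbf v^\top Y\mathbf v$,
where $\mathbf v(\omega)$ is the vector of monomials of degree at most $r$
and $Y\succeq0$ is the dual variable of $M_r(z)$.

\begin{remark}
As in \cite{lhpt}, the localizing constraints involve only the marginals of
$z$. The localizing matrices of \cite{lhpt} are slightly smaller, but a
feasible point of order $r+r_0$ in that paper truncates to a feasible point
of (\ref{qr}). Theorem \ref{main} below therefore applies to it, and also to
the stronger relaxations with multipliers in all the variables.
\end{remark}

\section{From LMI-relaxations to trajectories}

\subsection{The underlying idea}\label{idea}
A Gaussian of variance proportional to $\delta/r$ is, up to an error
$e^{-c\delta r}$, both the square of a polynomial of degree less than $r$
and a function supported in a ball of radius $\delta$. Tested against such
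Gaussians, a feasible point of $\Q_r$ is thus almost indistinguishable from
a true occupation measure. It yields a density and a flux, and their
quotient is a velocity field that we can follow.

Here is the construction. It involves two small constants
$\kappa,\kappa'>0$, which are fixed in the proof. Given $\delta$, set
\[d:=\lfloor r/(2D)\rfloor,\qquad k:=\lfloor\kappa\delta r\rfloor,\qquad
\sigma:=\delta/\sqrt k,\qquad \eps:=e^{-\kappa'k}.\]
Let $IF$ be the interpolant of a function $F$ on $\B$, or on $[-1,1]^n$, of
degree at most $d$ in each variable, at the tensor Chebyshev nodes. Given a
feasible point $(y,z)$ of $\Q_r$, define two signed measures by
\[\ell(F):=L_z(IF),\qquad \ell'(F):=L_y(IF).\]
Let $g_a$ be the Gaussian density with mean $a$ and covariance
$\sigma^2{\rm Id}$, in the space to which $a$ belongs. Let $\Phi$ be the
distribution function of the centered Gaussian of variance $\sigma^2$ on
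$\RR$. Put
\[\rho(\omega):=\ell(g_\omega),\qquad
\bar\rho(t,x):=\ell(g_{(t,x)})=\int\rho(t,x,u)\,du,\qquad
\rho'(x):=\ell'(g_x),\]
and define a density and a flux by
\begin{equation}\label{aj}
\begin{array}{rcl}
a(t,x)&:=&\Phi(-t)\,g_{x_0}(x)+\bar\rho(t,x)+\Phi(t-1)\,\rho'(x)+\eps,\\[1mm]
j(t,x)&:=&\ell(f\,g_{(t,x)}).
\end{array}
\end{equation}
Draw $\xi(-\delta)$ at random with density $g_{x_0}$, and solve
\begin{equation}\label{flow}
\dot\xi=j(t,\xi)/a(t,\xi),\qquad -\delta\le t\le1+\delta .
\end{equation}
Finally, let $\pi_t$ be the probability measure on $\U_\delta$ with density
proportional to $\rho(t,\xi(t),\cdot)+\eps$, and apply this control to the
system (\ref{system}).

\subsection{Superposition at finite order}
Our first main result is the following.

\begin{theorem}\label{main}
There are positive constants $\kappa,\kappa',C_*,C,c,\delta_0$ with the
following property. Let $r\ge2$, let $(y,z)$ be feasible for $\Q_r$, and let
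\[C_*\frac{\log r}{r}\le\delta\le\delta_0,\qquad \deg f\le1/\delta .\]
Then the random control of \S\ref{idea} is well defined, and there is an
event $\E$, of probability at least $1-e^{-c\delta r}$, such that:
\begin{itemize}
\item[(i)] On $\E$, the control generates a $C\delta$-admissible process.
\item[(ii)] For $p\in\RR[t,x,u]$ and $p'\in\RR[x]$ of degree at most
$1/\delta$, the conditional mean
\[\mathbb E\Big[\int_0^1\!\!\int p(t,x(t),u)\,\pi_t(du)\,dt+p'(x(1))
\ \Big|\ \E\Big]\]
differs from $L_z(p)+L_y(p')$ by at most $C\delta(\|p\|+\|p'\|)$.
\item[(iii)] If $\zeta\in[0,1]\times[-1,1]^n$ is at distance more than
$C\delta$ from the graph of every $C\delta$-admissible trajectory, there is
$P\in\RR[t,x]$ of degree at most $r$ with
\[P(\zeta)=1,\qquad L_z(P^2)\le e^{-c\delta r},\qquad
\int_\B P^2\,d\omega\le C\delta .\]
\end{itemize}
Of the assumptions on the constraint sets, only (\ref{arch}) and
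$\U\ne\emptyset$ are used. The constants depend only on $n,m,r_0$, and on
bounds for $\|f\|$ and for the number and the coefficients of the
$v_j,\theta_j,w_j$.
\end{theorem}

The proof is given in the Appendix, \S\ref{proofmain}.

\begin{corollary}\label{cor}
There is a constant $C$ such that, with $\delta_r:=C(\log r)/r$ and $r$
large,
\begin{equation}\label{sandwich}
J_{\delta_r}-\delta_r\ \le\ \inf\Q_r\ \le\ J_0 .
\end{equation}
Suppose that $J_0<\infty$, and apply the construction with
$\delta=C_*(\log r)/r$ to feasible points of $\Q_r$ of value
$\inf\Q_r+o(1)$. Then, in probability, the cost of the process tends to
$J_0$, and the uniform distance from its trajectory to the set of optimal
trajectories tends to $0$.
\end{corollary}

\begin{proof}
Items (i) and (ii), with $(p,p')=(h,H)$, give (\ref{sandwich}). On $\E$, the
cost minus $J_{\delta_r}$ is nonnegative. Its conditional mean is at most
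$J_0-J_{\delta_r}+o(1)$, which tends to $0$. So the cost tends to $J_0$ in
probability. By compactness, $\eta$-admissible trajectories of cost at most
$J_0+\eta$ are uniformly close to optimal ones when $\eta$ is small.
\end{proof}

\begin{remark}
By the chattering lemma \cite{warga}, $\pi$ may be replaced with an ordinary
control, with an arbitrarily small change of the trajectory and the cost.
Suppose that $\U_\delta$ lies within $O(\delta)$ of $\U$, as for a box or a
ball with its usual description. Then this control may be projected on $\U$,
and (i) and (ii) remain true by Gronwall's lemma. In general the state and
terminal constraints hold only approximately.
\end{remark}

\subsection{Certificates of non controllability}
Infeasibility of $\Q_r$ proves that $x_0$ cannot be steered to $\K$ at time
$1$ within the constraints \cite[\S3.5]{lhpt}. Theorem \ref{main}(i) bounds
the order at which this certificate appears.

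\begin{corollary}
There is a constant $C$, independent of $x_0$ and of $\delta\in(0,1]$, such
that if no $\delta$-admissible process exists, then $\Q_r$ is infeasible for
all $r\ge C\delta^{-1}\log(2/\delta)$.
\end{corollary}

\subsection{The dual and the optimal trajectories}
Theorem \ref{main}(iii) says that a feasible point puts exponentially little
mass away from the nearly {\it admissible} trajectories. We exploit this by
making the suboptimal trajectories inadmissible.

Assume that $J_0<\infty$, and divide $h$ and $H$ by a constant so that
$|h|\le1$ on $\B$. Choose a {\it slack} $s_r>0$ with
\begin{equation}\label{slack}
s_r\to0,\qquad rs_r/\log r\to\infty,\qquad\mbox{and put}\quad
c_r:=\inf\Q_r+s_r .
\end{equation}
The {\it auxiliary OCP} has the same costs $h,H$ and one more state
$x_{n+1}$, with $\dot x_{n+1}=h$ and $x_{n+1}(0)=0$. Its state, control and
terminal constraints are
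\[\begin{array}{lll}
v_j+s_r\ge0,&1-x_i^2\ge0\quad(i\le n+1);&\\
w_j+s_r\ge0,&1-u_i^2\ge0\quad(i\le m);&\\
\theta_j+s_r\ge0,&1-x_i^2\ge0\quad(i\le n+1),&c_r-x_{n+1}-H\ge0 .
\end{array}\]
Let $\widehat\Q_r$ be its relaxation (\ref{qr}) of order $r$. Let
$\widehat\s_r$ be the set of points $(t,x,x_{n+1},u)$, with $t\in[0,1]$,
that satisfy its state and control constraints. Let $M_r^0$ be the moment
matrix of the Lebesgue measure on $[-1,1]^{D+1}$, and let $N_r=O(r^{D+1})$
be its size.

\begin{defn}
Let $\mu>0$. A pair of feasible points of $\widehat\Q_r$ and
$\widehat\Q_r^*$ is {\it $\mu$-centered} if
\[Y\ \succeq\ \mu\,\big(M_r(z)+\mu M_r^0\big)^{-1}.\]
Its {\it gap} is the difference between the primal and dual objective
values.
\end{defn}

The point with parameter $\mu$ on the central path satisfies
$Y=\mu M_r(z)^{-1}$, and so it is $\mu$-centered. So is any strictly
feasible pair for which the eigenvalues of $YM_r(z)$ are at least $\mu$, a
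condition of the kind maintained by path-following methods. The term
$\mu M_r^0$ covers the problems which have no strictly feasible point, and
hence no central path.

\begin{proposition}\label{exist}
For $r$ large and every $\mu>0$, there is a $\mu$-centered pair with gap at
most $(N_r+1)\mu$.
\end{proposition}

In particular, the hypotheses of our second main result can always be met,
for instance with $\mu_r=r^{-D-2}$.

\begin{theorem}\label{dual}
Assume $J_0<\infty$ and (\ref{slack}). Let $\mu_r\in(0,1)$ satisfy
$\log(1/\mu_r)=o(r)$, and consider $\mu_r$-centered pairs whose gaps tend to
$0$. Let $\Lambda_r$ be the dual polynomials and $R_r$ their residuals. Then
$e_r:=c_r-\Lambda_r(0,x_0,0)$ tends to $0$. Take any $\tau_r\in(0,1]$ with
$e_r/\tau_r\to0$, and put
\[\Z_r:=\{(t,x):\ R_r\le\tau_r\ \mbox{at some point}\
(t,x,x_{n+1},u)\in\widehat\s_r\}.\]
Then, for some constant $C$:
\begin{itemize}
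\item[(i)] For $r$ large, $\Z_r$ lies within distance $\eta_r$ of
$\G_{s_r+\eta_r}$, where $\eta_r:=C\log(r/\mu_r)/r$.
\item[(ii)] For $r$ large, there exist $s_r$-admissible processes of cost at
most $c_r$, and the graphs of all their trajectories lie within distance
$Ce_r/\tau_r$ of $\Z_r$.
\item[(iii)] Every Hausdorff limit point of $(\Z_r)$ is contained in $\G$
and contains the whole graph of an optimal trajectory. If the optimal
trajectory is unique, or if $s_r\ge J_0-\inf\Q_r$ for $r$ large, then
\[\Z_r\ \longrightarrow\ \G\quad\mbox{in Hausdorff distance.}\]
\item[(iv)] Suppose that the pairs are the points of the central path with
parameters $\mu_r$. For every $\eta>0$ there is $c>0$ such that, for $r$
large, $R_r\ge e^{cr}$ at all points of $\widehat\s_r$ with
${\rm dist}((t,x),\G)\ge\eta$.
\end{itemize}
\end{theorem}

Both statements are proved in \S\ref{proofdual}. The thresholds need no
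tuning: one may take $\tau_r=1$, or $\tau_r=(e_r+1/r)^{1/2}$, which tends to
$0$. The last condition in (iii) holds whenever $s_r$ decreases slowly
enough. It can be enforced if upper bounds converging to $J_0$ are known.
By (\ref{sandwich}), it also holds for $s_r=1/\log r$ as soon as
$J_0-J_\delta=O(\delta^\alpha)$ for some $\alpha>0$.

\section{Extension to smooth optimal control problems}

In this section $f,h,H$ are only of class $C^1$. By the simultaneous form of
Jackson's theorem \cite{bbl}, there are polynomials $f_p,h_p,H_p$ of degree
at most $p$, with norms $\|\cdot\|$ bounded independently of $p$, which
approximate them on $[-4,4]^D$ within some $\beta_p=O(1/p)$. Let $\Q_{r,p}$
be the relaxation (\ref{qr}) of the OCP with costs $h_p-\beta_p$,
$H_p-\beta_p$ and dynamics
\[\dot x=f_p(t,x,u)+2\beta_p\,u',\]
where $u'\in\RR^n$ is an additional control, constrained by
$1/4-(u_i')^2\ge0$.

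\begin{theorem}\label{smooth}
There is a constant $C$ such that, for $p$ large and $r/\log r\ge Cp$,
\[J_{C/p}-C/p\ \le\ \inf\Q_{r,p}\ \le\ J_0 .\]
\end{theorem}

For a proof see \S\ref{proofsmooth}.

\begin{remark}
The additional control cannot simply be omitted. Take $\dot x=e^t/4$,
$x_0=0$, $\X=[-1/2,1/2]$ and $\K=\{(e-1)/4\}$. This problem is feasible. If
$f_p$ is the Taylor polynomial of $e^t/4$ at $0$, the test function
$x-\int_0^tf_p$ shows that the linear program for $\dot x=f_p$ is infeasible
for every $p$. So \cite[Theorem 4.1]{lhpt}, which uses $f_p$ alone, does not
hold for an arbitrary approximating sequence.
\end{remark}

\section{Illustrative examples}

In both examples $n=1$, $H=0$, $\X=\K=[-1/2,1/2]$, and intervals are
described by linear inequalities. The convexity assumptions of \cite{lhpt}
hold. The facts used about univariate polynomials can be found in \cite{dl}.

\subsection{Exact dual solutions can be misleading}\label{ex1}
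Let
\[\dot x=u,\quad x_0=1/4,\quad \U=[-1/2,1/2],\quad
h=\lambda\,(16x^2-1-3t)^2,\]
where $\lambda>0$ makes $|h|\le1$ on $\B$. The only optimal trajectory is
$x^*(t)=\sqrt{1+3t}/4$, generated by $u^*=3/(32x^*)$, and $J_0=0$. Since $h$
is a square, $\Q_r$, $\widehat\Q_r$ and their duals all have value $0$ for
$r\ge2$.

Consider a dual feasible point of either relaxation, with value $-\gamma$
and residual $R$; in the second case set $x_{n+1}=0$. Then
$\int_0^1R(t,x^*,u^*)\,dt\le\gamma$. The function
\[x\ \mapsto\ x^{2r}R\big((16x^2-1)/3,\ x,\ 3/(32x)\big)\]
is a polynomial of degree at most $6r$. It is nonnegative on $[1/4,1/2]$,
where its integral is $O(\gamma)$. By the inequalities of Nikolskii and
Chebyshev, it is at most $e^{O(r)}\gamma$ on $[-1/2,-1/4]$. Therefore, for
some constant $C$,
\[R(t,-x^*(t),-u^*(t))\ \le\ e^{Cr}\gamma,\qquad t\in[0,1].\]
So the residual of every optimal dual solution, at every order, vanishes on
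the mirror image of the optimal trajectory. This arc does not even start at
$x_0$.

Moreover, $\gamma$ is at most the gap. Proposition \ref{exist} with
$\mu_r=e^{-2Cr}$ thus gives centered pairs for which $\Z_r$, with
$\tau_r=1$, contains the mirror arc when $r$ is large. Hence $o(r)$ cannot
be replaced with $O(r)$ in Theorem \ref{dual}.

\subsection{The resolution $1/r$ cannot be improved}
Let $x_0=0$, $\U=[0,1/2]^2\times[-1/2,1/2]$, and
\[\dot x=u_1-u_2,\qquad h=2u_3x+(1-t)(u_1+u_2).\]
Put $V(t,x):=-(1-t)|x|$. Along a $\delta$-admissible process, the running
cost plus $\frac{d}{dt}V$ is at least $-C\delta$, so that
$J_\delta\ge-C\delta$. This sum vanishes along each line $x=\alpha t$,
$|\alpha|\le1/2$, with the control
$(\alpha_+,\alpha_-,-{\rm sign}(\alpha)/2)$.

Let $\Lambda$ have degree at most $2r$, with $h+A\Lambda\ge0$ on
$[0,1]\times\X\times\U$ and $\Lambda(1,\cdot)\le0$ on $\K$. Then $\Lambda-V$
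is nondecreasing along these lines, whence
\[\Lambda(0,0)\ \le\ \Lambda(1/2,x)+|x|/2\ \le\ 0,\qquad |x|\le1/4 .\]
Bernstein's theorem on the approximation of $|x|$ gives
$\Lambda(0,0)\le-c/r$.

Now minimize the cost over pairs of probability measures on
$[0,1]\times\X\times\U$ and $\K$ that satisfy the equations in (\ref{qr}).
By the minimax theorem, the minimum is the supremum over the test
polynomials $\Lambda$ of
\[\Lambda(0,0)+\min(h+A\Lambda)+\min(-\Lambda(1,\cdot)).\]
Adding an affine function of $t$ to $\Lambda$ makes both minima zero without
changing this sum. Hence $\inf\Q_r\le-c/r$. So
$J_\delta-\delta\le\inf\Q_r$ forces $\delta\ge c'/r$, and (\ref{sandwich})
is optimal up to the logarithm.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}
The letters $C,c$ and the symbol $O$ refer to constants that depend only on
the quantities listed in the theorem. A quantity is {\it negligible} if its
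modulus is at most $r^Ce^{-ck}$. Finitely many such estimates occur, each
uniform in its variables.

We choose $\kappa\le1$ small, as required in Steps 2 and 3. We then choose
$\kappa'$ smaller than a quarter of each exponent $c$ in these estimates.
Finally we choose $\delta_0\le1/4$ small and $C_*$ large. Since
$k\ge\kappa C_*\log r-1$, we may then assume that $r$ is large, that
\[1/\delta\le d/2,\qquad 1/r\le\sigma\le\delta,\qquad \eps\le r^{-4},\]
and that every negligible quantity is at most $\eps^2$ in modulus.

\medskip
{\it Step 1: a polynomial bound.} We use the Markov-Luk\'acs theorem
\cite[\S1.21]{szego}. A polynomial of degree at most $2\nu$ which is
nonnegative on $[-1,1]$ equals $q_1+(1-s^2)q_2$. A polynomial of degree at
most $2\nu+1$ which is nonnegative on $[0,M]$ equals $sq_1+(M-s)q_2$. In
both cases $q_1,q_2$ are s.o.s., and each term obeys the same degree bound.

By (\ref{arch}) and the identity $1-t^2=(1-t)^2+2t(1-t)$, it follows that
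$L_z(p(\omega_i))\ge0$ whenever $p\ge0$ on $[-1,1]$ and $\deg p\le r$.

Let $N$ be the power of $2$ with $D\le N<2D$, so that $Nd\le r$. For
polynomials $p_1,\dots,p_N$ of degree at most $d$, repeated use of the
Cauchy-Schwarz inequality for $M_r(z)$ gives
\[|L_z(p_1\cdots p_N)|^N\le L_z(p_1^N)\cdots L_z(p_N^N).\]
Take for $p_i$ a Chebyshev polynomial in $\omega_i$ if $i\le D$, and $p_i=1$
otherwise. Since $1-p_i^N\ge0$ on $[-1,1]$, the right side is at most $1$.
The tensor Chebyshev coefficients of a polynomial $P$ are at most
$2^D\max_\B|P|$, and $I$ has norm at most $r^C$. Hence
\begin{equation}\label{tv}
|\ell|(\B)\le r^C,\qquad \ell(P)=L_z(P)\quad\mbox{if }\deg P\le d .
\end{equation}
The same holds for $\ell'$ and $L_y$.

\medskip
{\it Step 2: analytic test functions.} Let
\[\Omega:=\{\omega\in\mathbb C^D:\ |{\rm Re}\,\omega_i|\le2,\
|{\rm Im}\,\omega_i|\le\delta\ \ \forall i\}.\]
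This set contains the product of the Bernstein ellipses of $[-1,1]$ with
parameter $e^{\delta/2}$. So if $F$ is entire and real on $\RR^D$, its
Chebyshev coefficient of index $\alpha$ is at most
$2^De^{-\delta|\alpha|/2}\max_\Omega|F|$. Truncation at total degree $\nu$
gives a real polynomial $P$, in the same variables as $F$, with
\begin{equation}\label{approx}
\|F-P\|_{C^1(\B)}\le C\delta^{-D-2}e^{-\delta\nu/4}\max_\Omega|F| .
\end{equation}
Call such an $F$ {\it tame} if $|F|\le e^{4Dk}$ on $\Omega$. Take
$\nu=\lfloor d/4\rfloor$. If $\kappa$ is small, the error in (\ref{approx})
is at most $r^Ce^{-(4D+1)k}$ for every tame $F$, and so $F^2-P^2$ is
negligible on $\B$. From (\ref{tv}) and the constraints of $\Q_r$ we obtain:
\begin{itemize}
\item[(a)] If $F$ is tame, the negative part of $\ell(F^2)$ is negligible.
The same holds for $\ell'$.
\item[(b)] If $\varphi(t,x)$ is tame, then
$\ell'(\varphi(1,\cdot))-\ell(A\varphi)-\varphi(0,x_0)$ is negligible.
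\end{itemize}
For (b) we used $\deg(AP)\le d/4+\deg f\le d$. Since $\delta^2/\sigma^2=k$,
each $g_\omega$ and its square root are tame, up to a constant factor at
most $r^D$.

\medskip
{\it Step 3: the smoothed densities.} Put
$\s_\delta:=[-\delta,1+\delta]\times\X_\delta\times\U_\delta$. We claim that
\begin{equation}\label{pos}
\rho\ge-\eps^2\ \mbox{ on }\RR^D,\qquad
|\rho|\le\eps^2\ \mbox{ outside }\s_\delta ,
\end{equation}
and that, if $\deg p\le1/\delta$, $\|p\|\le1$ and $\omega\in[-2,2]^D$,
\begin{equation}\label{comm}
|\ell(p\,g_\omega)-p(\omega)\rho(\omega)|\le C\delta\,(\rho(\omega)+\eps^2).
\end{equation}
The same proofs give the same statements for $\ell'$, $\rho'$ and
$\K_\delta$.

The first inequality in (\ref{pos}) follows from (a). For the second, let
$\omega\notin\s_\delta$. If $\omega\notin[-1-\delta,1+\delta]^D$, then
$g_\omega$ is negligible on $\B$, and (\ref{tv}) applies. Otherwise
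$\gamma(\omega)<-\delta$ for one of the polynomials $\gamma=t(1-t)$, $v_j$,
$w_j$. Let $M\ge1$ bound the sum of the moduli of its coefficients, so that
$|\gamma|\le M$ on $\B$. We have
\[2(1\pm\omega^\alpha)=(1\pm\omega^\alpha)^2+(1-\omega^{2\alpha}),\]
and $1-\omega^{2\alpha}$ is a telescoping sum of terms
$\omega^{2\beta}(1-\omega_i^2)$. So $M-\gamma$ belongs to the same quadratic
module as $\gamma$, with bounded degrees.

The function $\chi(s):=\Phi(-s-\delta/2)$ is negligible for $s\ge0$, and
$1-\chi$ is negligible for $s\le-3\delta/4$. Also $|\chi|\le e^{2k}$ when
$|{\rm Im}\,s|\le\delta$. Apply (\ref{approx}) to $\chi(M\,\cdot)$, with
$\delta/M$ in place of $\delta$. If $\kappa$ is small, we get a polynomial
$\tilde\chi$ of degree at most $d/(4r_0)$ such that $\chi-\tilde\chi$ is
negligible on $[-M,M]$. Put $W:=\tilde\chi\circ\gamma$. By the
Markov-Luk\'acs theorem on $[0,M]$,
\[0\le L_z(W^2)\le\max_{[0,M]}\tilde\chi^2,\]
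which is negligible. Only the marginal constraints are needed here, because
$W$ depends on the same variables as $\gamma$.

Let $P$ be the approximant of $g_\omega$ from Step 2, and write
\[L_z(P)=L_z(PW)+L_z(P(1-W)).\]
The first term is negligible, because
$L_z(PW)^2\le L_z(P^2)L_z(W^2)$ and $L_z(P^2)\le r^C$. The polynomial
$P(1-W)$ is negligible on $\B$. Indeed, $1-W$ is negligible where
$\gamma\le-3\delta/4$. The other points of $\B$ are at distance at least
$c\delta$ from $\omega$, and $P$ is negligible there. By (\ref{tv}),
$L_z(P)$ and $\rho(\omega)$ are negligible. This proves (\ref{pos}).

We turn to (\ref{comm}). The convex set $\Omega$ lies in the product of the
Bernstein ellipses of $[-4,4]$ with parameter $e^\delta$. Bernstein's growth
inequality, applied in each variable, bounds the partial derivatives of $p$
by $e^D$ on $\Omega$. So $p$ is $C_1$-Lipschitz on $\Omega$, with
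$C_1=\sqrt D\,e^D$. For either sign, put
\[s(\omega'):=\pm\frac{p(\omega')-p(\omega)}{4C_1\delta},\qquad
\mbox{so that}\quad |s(\omega')|\le\frac{|\omega'-\omega|}{4\delta}
\quad\mbox{on }\Omega .\]
Let $S$ be the Taylor polynomial of degree $k$ of $\sqrt{1+s}$. The moduli
of its coefficients sum to at most $2$. Hence, for all complex $s$,
\[|S(s)|\le2(1+|s|)^k,\qquad |S(s)^2-1-s|\le4(|s|^k+|s|^{2k}).\]
Write $\vartheta:=|{\rm Re}\,\omega'-\omega|/\delta$. The entire function
\[F(\omega'):=S(s(\omega'))\,
\exp\Big(-\sum_i(\omega'_i-\omega_i)^2/4\sigma^2\Big)\]
is tame, because on $\Omega$
\[|F|\le2\exp\big(k(\vartheta+\sqrt D+D/4-\vartheta^2/4)\big)\le e^{4Dk}.\]
On $\B$ we have
\[|S(s)^2-1-s|\,g_\omega\le
4r^D\big((\vartheta/4)^k+(\vartheta/4)^{2k}\big)e^{-k\vartheta^2/2}
\le8r^D4^{-k}.\]
By (a) and (\ref{tv}), $\ell((1+s)g_\omega)\ge-\eps^2$. The two choices of
sign give (\ref{comm}).

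\medskip
{\it Step 4: the flow.} We integrate (\ref{pos}) and (\ref{comm}) over
$u\in[-2,2]^m$. Centers $\omega$ outside $[-2,2]^D$ contribute negligibly,
both pointwise and after integration, by (\ref{tv}) and the decay of the
Gaussian. We find that $\bar\rho\ge-C\eps^2$, and hence that $a\ge\eps/2$.
We also find that $\bar\rho=O(\eps^2)$ on the closure of the complement of
$[-\delta,1+\delta]\times\X_\delta$. For $p$ as in (\ref{comm}), we get
\begin{equation}\label{bound}
|\ell(p\,g_{(t,x)})|\le C(\bar\rho(t,x)+\eps)\le C'a(t,x)
\quad\mbox{on }\RR^{1+n}.
\end{equation}
Since $\Phi(-\delta)$ is negligible, we have, uniformly in $x$,
\begin{equation}\label{ends}
a(t,\cdot)=O(\eps)+\left\{\begin{array}{ll}
g_{x_0}&\mbox{if }t=-\delta,\\
\bar\rho(t,\cdot)&\mbox{if }\delta\le t\le1-\delta,\\
\rho'&\mbox{if }t=1+\delta.\end{array}\right.
\end{equation}

The set $\U_\delta$ has nonempty interior and $\rho+\eps>0$. So the
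probability measure $\pi_{t,x}$ on $\U_\delta$ with density proportional to
$\rho(t,x,\cdot)+\eps$ is well defined, and continuous in $(t,x)$. For
$(t,x)\in[\delta,1-\delta]\times[-2,2]^n$, its normalizing factor is
$a+O(\eps)$, and (\ref{pos}) and (\ref{comm}) yield
\begin{equation}\label{local}
\ell(p\,g_{(t,x)})=a(t,x)\int p(t,x,u)\,\pi_{t,x}(du)
+O\big(\delta\,a(t,x)+\eps\big).
\end{equation}

By (\ref{bound}) applied to the components of $f$, the smooth field $j/a$ is
bounded by a constant. So (\ref{flow}) has a global flow $\Psi_t$, starting
at time $-\delta$, and the construction is well defined. Differentiating
(\ref{aj}) gives, with $\varphi=g_{(t,x)}$,
\[\partial_ta+{\rm div}_xj
=\ell'(\varphi(1,\cdot))-\ell(A\varphi)-\varphi(0,x_0),\]
which is negligible by (b).

Fix a ball $\mathcal B\subset\RR^n$, of radius $O(1)$, whose interior
contains $\Psi_t([-2,2]^n)$ for all $t\in[-\delta,1+\delta]$. For a Borel
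set $E\subset[-2,2]^n$, the transport formula gives
\[\frac d{dt}\int_{\Psi_t(E)}a\,dx
=\int_{\Psi_t(E)}(\partial_ta+{\rm div}_xj)\,dx=O(\eps).\]
The probability that $\xi(-\delta)\notin[-2,2]^n$ is negligible. With
(\ref{ends}), it follows that
$\mathbb P(\xi(t)\in E)\le\int_{E\cap\mathcal B}a(t,x)\,dx+C\eps$ for every
Borel set $E\subset\RR^n$. Next, $j$ is negligible on $\partial\mathcal B$,
so the divergence theorem gives $\int_{\mathcal B}a(t,x)\,dx=1+O(\eps)$.
Applying the previous inequality to the complement of $E$ as well, we
conclude that
\begin{equation}\label{law}
\Big|\mathbb P(\xi(t)\in E)-\int_{E\cap\mathcal B}a(t,x)\,dx\Big|\le C\eps
\end{equation}
for all Borel sets $E$ and all $t\in[-\delta,1+\delta]$.

\medskip
{\it Step 5: proof of Item (i).} Let $\E$ be the event on which
\[|\xi(-\delta)-x_0|\le\delta,\qquad \xi(1+\delta)\in\K_\delta,\qquad
\int_\delta^{1-\delta}\Big(\mathbf 1_{\xi(t)\notin\X_\delta}
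+\frac{\eps}{a(t,\xi(t))}\Big)dt<\delta .\]
The first condition fails with negligible probability. By (\ref{ends}) and
(\ref{law}), the second fails with probability $O(\eps)$. The integrand in
the third has mean $O(\eps)$ by (\ref{law}), because $a=O(\eps)$ outside
$\X_\delta$ and $\eps/a\le2$. By Markov's inequality,
\begin{equation}\label{fail}
1-\mathbb P(\E)\le C\eps/\delta\le\min(\delta,e^{-c\delta r}).
\end{equation}

Suppose that $\E$ occurs. Every $t\in[-\delta,1+\delta]$ is within $3\delta$
of a time at which $\xi\in\X_\delta$. As $\xi$ has bounded speed, it stays
in $\X_{C\delta}$, which lies in $[-3/2,3/2]^n$ if $\delta_0$ is small. Also
$|\xi(0)-x_0|\le C\delta$. Use (\ref{local}) for the components of $f$ on
$[\delta,1-\delta]$, and the bound on the speed elsewhere. Since
$\pi_t=\pi_{t,\xi(t)}$, this gives
\[\int_0^1\Big|\dot\xi(t)-\int f(t,\xi(t),u)\,\pi_t(du)\Big|\,dt
\le C\delta .\]
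By Gronwall's lemma, if $\delta_0$ is small, the solution of (\ref{system})
exists on $[0,1]$, stays in $[-2,2]^n$, and satisfies
\begin{equation}\label{close}
\max_{[0,1]}|x-\xi|\le C\delta,\qquad |x(1)-\xi(1+\delta)|\le C\delta .
\end{equation}
The process is therefore $C\delta$-admissible.

\medskip
{\it Step 6: proof of Item (ii).} By linearity we treat $p$ and $p'$
separately, with norms at most $1$. Put
$\Sigma:=[\delta,1-\delta]\times[-2,2]^n$. By (\ref{close}), (\ref{fail})
and (\ref{law}), and then by (\ref{local}),
\begin{eqnarray*}
\mathbb E\Big[\int_0^1\!\!\int p\,d\pi_t\,dt\ \Big|\ \E\Big]
&=&\int_\Sigma a\int p\,d\pi_{t,x}\,dx\,dt+O(\delta)\\
&=&\int_\Sigma\ell(p\,g_{(t,x)})\,dx\,dt+O(\delta).
\end{eqnarray*}
The last integral, taken over all of $\RR^{1+n}$, equals $\ell(p)=L_z(p)$.
It remains to bound the part outside $\Sigma$. The complement of
$[-2,2]^{1+n}$ contributes negligibly. Inside this cube, by (\ref{bound}),
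the times outside $[-\delta,1+\delta]$ contribute $O(\eps)$, and the times
within $\delta$ of $0$ or $1$ contribute $O(\delta)$.

In the same way, using (\ref{ends}) and then (\ref{comm}) for $\ell'$,
\[\mathbb E[p'(x(1))\,|\,\E]=\int_{[-2,2]^n}p'\rho'\,dx+O(\delta)
=L_y(p')+O(\delta).\]

\medskip
{\it Step 7: proof of Item (iii).} If the constant in the hypothesis is
large enough, then by (i) and (\ref{close}) the graph of $\xi$ avoids the
cube $\zeta+[-\delta,\delta]^{1+n}$ on $\E$. By (\ref{law}) and
(\ref{fail}), the integral of $a$ over this cube is $O(\eps)$. The function
$a$ is positive, and it is $r^C$-Lipschitz by (\ref{tv}). Hence
\[a(\zeta)\,\min\big(\delta,\,r^{-C}a(\zeta)\big)^{n+1}\le C\eps,
\qquad\mbox{and so}\qquad
\bar\rho(\zeta)\le a(\zeta)\le r^{C'}\eps^{1/(n+2)}.\]
Let $F(t,x):=\exp(-|(t,x)-\zeta|^2/4\sigma^2)$, and let $P_0$ be its
approximant from Step 2. Up to negligible errors,
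\[P_0(\zeta)=1,\qquad
L_z(P_0^2)=(2\pi\sigma^2)^{(n+1)/2}\,\bar\rho(\zeta),\qquad
\int_\B P_0^2\,d\omega\le C\sigma^{n+1}.\]
If $C_*$ is large, $P:=P_0/P_0(\zeta)$ has the required properties. $\qed$

\subsection{Proofs of Proposition \ref{exist} and Theorem \ref{dual}}
\label{proofdual}
By (\ref{sandwich}), $c_r\to J_0$. So the constraints of the auxiliary OCP
have bounded coefficients. They include the polynomials in (\ref{arch}).
Hence Theorem \ref{main} applies to $\widehat\Q_r$, with constants
independent of $r$. We record two facts, valid for large $r$.
\begin{itemize}
\item[(A)] A $\delta$-admissible process of the auxiliary OCP is, after
deleting $x_{n+1}$, an $(s_r+\delta)$-admissible process of cost at most
$c_r+\delta\le J_0+s_r+\delta$.
\item[(B)] Every $s_r$-admissible process of cost at most $c_r$ lifts to an
admissible process of the auxiliary OCP, and such processes exist.
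\end{itemize}
Fact (A) is immediate. The lifting in (B) holds because $|h|\le1$ on $\B$,
and because $\X_s,\K_s,\U_s$ lie in the unit cubes for small $s$. Existence
follows from (\ref{sandwich}) and (\ref{slack}).

\medskip
{\it Proof of Proposition \ref{exist}.} By (B), $\widehat\Q_r$ is feasible.
The localizing constraints bound the even pure moments up to degree $2r$ by
$1$. Positivity of the moment matrices then bounds all moments \cite{ln}. So
the feasible set is compact. Consequently there is no duality gap, whatever
the linear objective \cite{trn}.

Let $(y,z)$ minimize
\[L_z(h)+L_y(H)-\mu\log\det(M_r(z)+\mu M_r^0)\]
over the feasible set, and put $Y_0:=\mu(M_r(z)+\mu M_r^0)^{-1}$. By the
first-order optimality condition, $(y,z)$ is optimal for the relaxation with
running cost $h-\mathbf v^\top Y_0\mathbf v$. Take a dual solution of that
problem within $\mu$ of the optimum, and add $Y_0$ to its matrix $Y$. The
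result is feasible for $\widehat\Q_r^*$, and forms with $(y,z)$ a
$\mu$-centered pair. Its gap is at most
$\mu+{\rm trace}(Y_0M_r(z))\le(N_r+1)\mu$. $\qed$

\medskip
{\it Proof of Theorem \ref{dual}.} By Theorem \ref{main} and (A),
$\inf\widehat\Q_r\ge J_{s_r+o(1)}-o(1)$, and the right side tends to $J_0$.
The gaps tend to $0$ and $c_r\to J_0$, so $\limsup e_r\le0$. By (B) and weak
duality, $e_r\ge0$. Thus $e_r\to0$.

We first prove Item (i). Let $C,c$ be the constants of Theorem \ref{main}
for the auxiliary OCP. Put $\delta:=C'\log(r/\mu_r)/r$, with $C'\ge C_*$ so
large that $e^{-c\delta r}\le\mu_r/r$. Since $\delta\to0$, the theorem
applies for large $r$.

Let $\omega=(t,x,x_{n+1},u)\in\widehat\s_r$, with $(t,x)$ at distance more
than $C\delta$ from $\G_{s_r+C\delta}$. By (A), Theorem \ref{main}(iii)
applies to $\zeta=(t,x,x_{n+1})$ and provides a polynomial $P$. All terms in
(\ref{qrdual}) are nonnegative at $\omega$. By centering and the
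Cauchy-Schwarz inequality,
\begin{eqnarray*}
R_r(\omega)&\ge&\mu_r\,\mathbf v(\omega)^\top
\big(M_r(z)+\mu_rM_r^0\big)^{-1}\mathbf v(\omega)\\
&\ge&\frac{\mu_r\,P(\zeta)^2}{L_z(P^2)+\mu_r\int P^2}
\ \ge\ \frac1{1/r+C\delta}.
\end{eqnarray*}
This bound tends to infinity, so it exceeds $\tau_r$ for large $r$. Item (i)
follows.

We next prove Item (ii). Lift the process as in (B). Integrating the
residual along it, and using $\Lambda_r(1,\cdot)\le H$ at its endpoint, we
get
\[\int_0^1\!\!\int R_r\,d\pi_t\,dt\ \le\ c_r-\Lambda_r(0,x_0,0)\ =\ e_r .\]
The integrand is nonnegative. So the times at which $(t,x(t))\notin\Z_r$
form a set of measure at most $e_r/\tau_r$, which is less than $1$ for large
$r$. The trajectory has bounded speed and $\Z_r$ is compact, whence Item
(ii).

For Item (iii), recall that $\G_{s_r+\eta_r}\to\G$. By Item (i), every limit
point of $(\Z_r)$ is contained in $\G$. Along a subsequence defining such a
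limit point, choose processes as in Item (ii). By compactness, a further
subsequence of their trajectories converges to an optimal one, and its graph
lies in the limit. If the optimal trajectory is unique, every limit point
thus equals $\G$, and $\Z_r\to\G$. If $s_r\ge J_0-\inf\Q_r$, then
$c_r\ge J_0$. Item (ii) then applies to every optimal process, and again
$\Z_r\to\G$.

For Item (iv), fix $\delta>0$ small enough for Theorem \ref{main} to apply,
and such that for large $r$ the $C\delta$-neighborhood of
$\G_{s_r+C\delta}$ lies within distance $\eta/2$ of $\G$. With
$Y=\mu_rM_r(z)^{-1}$, the computation in Item (i) gives
$R_r(\omega)\ge\mu_r/L_z(P^2)\ge\mu_re^{c\delta r}$. This is at least
$e^{c\delta r/2}$ for large $r$. $\qed$

\subsection{Proof of Theorem \ref{smooth}}\label{proofsmooth}
An admissible process of the original problem becomes one of the enlarged
problem on setting $u'=(f-f_p)/(2\beta_p)$. Its trajectory is unchanged and
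its cost does not increase. Hence $\inf\Q_{r,p}\le J_0$.

Conversely, apply Theorem \ref{main} with $\delta=1/p$ to a feasible point
of $\Q_{r,p}$. The constants are independent of $p$, because they involve
the norm of the dynamics and not its degree. We obtain an
$O(1/p)$-admissible process of the enlarged problem, whose cost exceeds the
value of the point by at most $O(1/p)$. Apply the $u$-marginal of its
control to the original system. By Gronwall's lemma, the trajectory and the
cost change by $O(1/p)$. This gives the lower bound. $\qed$

\end{document}
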